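# Multiarmed Bandits with Paid Look-Back: Secret Inspections and $T^{3/5}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiarmed bandit with paid observations, a payment of $c$ reveals the current loss of one of $N$ arms, and the regret over $T$ rounds grows as $T^{2/3}$. We ask what happens when the payment reveals the arm's record over the last $W$ rounds. Against an adaptive adversary, which sees the arms played but not the inspections, we show that for $c\ge1$ and $T\ge c^4N$ the minimax regret is
$$N^{2/5}(cT)^{3/5}+(cN)^{1/3}T^{2/3}\min\left\{1,(c^2N/W)^{1/6}\right\}$$
up to a factor $O((\ln N)^{4/5})$. In particular, with complete records, a fixed number of arms and any fixed positive price, it is $\Theta(T^{3/5})$. Our algorithm inspects rarely, but its plays have exactly the same joint distribution as those of a rule that reacts to every loss. We also determine the rates, up to powers of $\ln N$, for oblivious adversaries and for adversaries that notice inspections. With complete records their exponents of $T$ are $1/2$ and $2/3$.

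## 1. Introduction

Seldin et al. (2014) introduced the *multiarmed bandit with paid observations*. The player sees no loss for free, but may pay $c$ to observe the current loss of any arm. They proved that the minimax regret is of order $(cN)^{1/3}T^{2/3}$, up to logarithmic factors and lower-order terms. Their example is an insurer that signs yearly contracts with hospitals and pays for inspections. An inspector, however, can also read a hospital's files from earlier years. We study what this is worth by letting one inspection reveal the last $W$ losses of an arm.

At first sight it is worth nothing. A player that reads all records every $B$ rounds and then updates its weights has regret of order $\sqrt{TB}$ and pays $cNT/B$, which again gives $T^{2/3}$. We show that the answer depends on what the adversary sees. For $c=1$, and ignoring powers of $\ln N$, our results are as follows.

| The adversary sees | Regret for $W=T$ | Range in which increasing $W$ helps |
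|---|---|---|
| nothing | $N^{1/2}T^{1/2}$ | $1\le W\le (T/N)^{1/2}$ |
| past plays | $N^{2/5}T^{3/5}$ | $N\le W\le N^{3/5}T^{2/5}$ |
| past plays and inspections | $N^{1/3}T^{2/3}$ | none |

The middle row is the usual adaptive adversary and is our main result. Here inspections are secret, but acting on an inspection may give it away.

The exponent has an informal explanation. With two arms and target regret $R$, the player must be able to shift its playing probabilities by about $B/R$ within $B$ rounds. This changes the number of plays of an arm by $B^2/R$. The change is hidden by the $\sqrt B$ fluctuations of randomized play as long as $B\le R^{2/3}$. One inspection per $B$ rounds then costs $T/R^{2/3}$, which equals $R$ at $R=T^{3/5}$.

### 1.1. Related Work

The case $W=1$ is the game of Seldin et al. (2014), which builds on label-efficient prediction (Cesa-Bianchi et al., 2005). Tsuchiya & Ito (2024) gave best-of-both-worlds guarantees for it. In these works a purchase concerns only the current round. In finite partial monitoring the possible exponents are $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). Our game lies outside that classification because its feedback depends on past rounds.

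The closest work that we know of is on distributed experts (Kanade et al., 2012), where a message may carry cumulative payoffs. For their coordinator model, the authors show that label-efficient prediction is optimal against an adversary that sees the communication. Theorem 4 is an $N$-armed analogue of this. For their site model and an oblivious adversary, they offset the cost of batching by gains made inside randomly chosen blocks. We use the same principle, in the form of an exact cancellation of variances. They do not consider an adversary that sees the plays but not the communication. Oblivious and adaptive adversaries have also been separated under limits on memory (Peng & Rubinstein, 2023) and on subscriptions (Asi et al., 2026).

We borrow several tools. Estimates of loss differences were used by Thune & Seldin (2018), and logarithmically transformed estimates by Audibert & Bubeck (2010). Replacing a telescoping sum by one random term is the single-term estimator of Rhee & Glynn (2015). We apply it to the likelihood of the player's own actions. The random position in Theorem 3 resembles the second-moment estimator of Alon et al. (1999).

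## 2. Main Results

Section 2.1 defines the game and treats adaptive adversaries. Section 2.2 treats the other two adversaries. The main proofs are in Section 3 and the remaining ones are in the appendix.

### 2.1. Paid Look-Back against an Adaptive Adversary

The number of arms $N\ge2$, the horizon $T$, the price $c$ and the look-back $W\in\{1,\dots,T\}$ are known to the player.

> **Multiarmed Bandits with Paid Look-Back Game**
>
> For $t=1,\dots,T$:
> 1. The adversary chooses hidden losses $\ell_t\in[0,1]^N$.
> 2. The player chooses an arm $H_t$ and a possibly empty set $\mathcal O_t$ of arms to inspect.
> 3. The player suffers $\ell_t^{H_t}+c|\mathcal O_t|$. It observes $\ell_s^h$ for $h\in\mathcal O_t$ and $\max\{0,t-W\}<s\le t$, and nothing else.

With $K=\sum_t|\mathcal O_t|$, the regret is
$$R_T=\mathbb E\Big[\sum_t\ell_t^{H_t}+cK-\min_h\sum_t\ell_t^h\Big].$$
An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary may base $\ell_t$ on $H_1,\dots,H_{t-1}$. An *alert* adversary may also use $\mathcal O_1,\dots,\mathcal O_{t-1}$. All three know the algorithm and may randomize. The corresponding minimax regrets are $R^{\rm obl}_T\le R^{\rm ad}_T\le R^{\rm alert}_T\le T$.

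**Throughout, we assume $c\ge1$ and $T\ge c^4N$.** All constants in $O$, $\Omega$ and $\Theta$ are absolute. For $c<1$ the minimax regret lies between $c$ times its value at price $1$ and that value itself; for the lower bound, multiply the losses by $c$. Thus the dependence on $N$, $T$ and $W$ is the same at every fixed positive price.

Our algorithms work in blocks. Algorithm 1 updates the weights between blocks and calls a *block rule* to play inside them. We write $L(h)$ for the total loss of arm $h$ in the current block.

> **Algorithm 1** Updates between blocks.
>
> **Input:** an integer $w\le W$, $\delta\in(0,1]$, and $\eta>0$ with $\eta w/\delta\le1/2$.
>
> Set $u(h)=1$ for all $h$. For each block:
> 1. Let $q(h)=u(h)/\sum_{h'}u(h')$. Play at most $w$ rounds with the block rule.
> 2. In the last round of the block, draw an arm $r\sim q$ and select each arm independently with probability $\delta$. Inspect the selected arms and, if there are any, $r$.
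> 3. Let $g(h)=\mathbb 1\{h\text{ selected}\}\,(L(h)-L(r))/\delta$ and set $u(h)\leftarrow u(h)/(1+\eta g(h))$.

The block rule for adaptive adversaries takes $w\ge N$ and sets
$$v=\sqrt{w/N},\qquad b=\lceil v\ln(100N)\rceil,\qquad \kappa=\frac{\delta}{16wb},\qquad\eta=\frac{\kappa\delta}{8}.\tag{1}$$
Number the rounds of the block $t=1,2,\dots$, and let $X_t(h)=\sum_{s<t}\ell^h_s$ be the loss accumulated within it. Split the mass $q(h)$ equally among $\lceil Nq(h)\rceil$ *coins* belonging to arm $h$. This gives a distribution $\nu$ on at most $2N$ coins, each of mass at most $1/N$.

A coin produces a sign $z_t\in\{-1,1\}$ when it is called. We want a coin of arm $h$ to produce signs with mean $\mu_t=2\kappa X_t(h)$, although the player does not know $\mu_t$. Let $\mathcal C_t$ be the set of rounds up to $t$ in which the coin was called. For each coin define
$$\Lambda^k_t=\prod_{s\in\mathcal C_t}\big(1+z_s\mu_{\min\{s,k+1\}}\big)\quad(0\le k\le w),$$
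$$M^k_t=1+\frac w\delta\big(\Lambda_t^k-\Lambda_t^{k-1}\big)\quad(1\le k\le w),\qquad M_t^\infty=1 .$$

> **Algorithm 2** Block rule with secret inspections.
>
> For each coin $j$ draw an independent time $\tau_j$, equal to each of $1,\dots,w$ with probability $\delta/w$ and to $\infty$ otherwise.
>
> For $t=1,2,\dots$:
> 1. Draw a coin $j_t\sim\nu$ and an arm $A_t\sim q$ independently.
> 2. Call coin $j_t$: with $k=\tau_{j_t}$, choose each sign $z_t$ with probability $M^k_t/(2M^k_{t-1})$, where the numerator is evaluated at that sign.
> 3. If $z_t=-1$, play the arm of coin $j_t$. Otherwise play $A_t$.
> 4. Inspect the arm of every coin $j$ with $\tau_j=t$.
> 5. Make this the last round of the block if $t=w$, the horizon is reached, some coin has been called $b^2$ times, or the signs of some coin sum to $\pm b$.

Lemma 7 shows that step 2 can be carried out. Let
$$\rho=N^{2/5}(cT)^{3/5}+(cN)^{1/3}T^{2/3}\min\left\{1,(c^2N/W)^{1/6}\right\}.$$

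**Theorem 1.** *For $N\le w\le W$ and $\delta\in(0,1]$, Algorithms 1 and 2 with parameters (1) satisfy, against every adaptive adversary,*
$$R_T\le\frac{256\,wb\ln N}{\delta^2}+\frac{17\,cN\delta T}{w}.\tag{2}$$
*For every $W$ we have $R_T^{\rm ad}=O\big((\ln N)^{4/5}\rho\big)$.*

The next theorem shows that only the power of $\ln N$ can be improved.

**Theorem 2.** *For every $W$ we have $R_T^{\rm ad}=\Omega(\rho)$.*

Thus, apart from powers of $\ln N$, records shorter than $c^2N$ rounds do not help, and records of $N^{3/5}(cT)^{2/5}$ rounds are as good as complete ones.

### 2.2. Oblivious and Alert Adversaries

Against an oblivious adversary the player may act openly on what it learns. Let
$$\rho'=\sqrt{cNT}+(cN)^{1/3}T^{2/3}\min\left\{1,(c/W)^{1/3}\right\}.$$

**Theorem 3.** *For every $W$ we have $R_T^{\rm obl}=\Omega(\rho')$ and $R_T^{\rm obl}=O(\rho'\sqrt{\ln N})$.*

If the adversary learns of each inspection, even after it has taken place, records lose their value.

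**Theorem 4.** *For every $W$ we have $R_T^{\rm alert}=\Omega\big((cN)^{1/3}T^{2/3}\big)$ and $R_T^{\rm alert}=O\big((cN\ln N)^{1/3}T^{2/3}\big)$.*

## 3. Proofs

We write $\operatorname{Var}_q$ and $\operatorname{Cov}_q$ for variance and covariance over an arm drawn from $q$. The upper bounds rest on three statements, which are proved in the appendix.

**Lemma 5.** *For any block rule and any of the three adversaries, Algorithm 1 satisfies*
$$\mathbb E\max_h\sum_{\rm blocks}\big(\langle q,L\rangle-L(h)\big)\le\frac{2\ln N}\eta+\frac{4\eta}\delta\,\mathbb E\sum_{\rm blocks}\operatorname{Var}_q(L).$$
*Its second step makes at most $2N\delta$ inspections per block in expectation.*

**Corollary 6.** *For every $W$, $R_T^{\rm alert}=O\big((cN\ln N)^{1/3}T^{2/3}\big)$.*

**Lemma 7.** *The two probabilities in step 2 of Algorithm 2 are positive, sum to one, and can be computed from the player's observations.*

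### 3.1. Proof of Theorem 1

**First step: the law of the signs.** Condition on the adversary's random seed and on everything that happened in earlier blocks. Call $(j_s,z_s,A_s)_{s\le t}$ the *transcript*. The adversary sees only plays, so the transcript determines the losses up to round $t+1$. It also determines every coin's $\Lambda_t^k$ and $M_t^k$, and whether the block has ended.

Given the times $(\tau_j)$, the ratios in step 2 telescope. The probability of a transcript is therefore
$$\prod_{s\le t}\frac{\nu(j_s)q(A_s)}2\cdot\prod_jM^{\tau_j}_{t}(j),$$
where $M_t^k(j)$ refers to coin $j$. For a fixed transcript, $\Lambda_t^0=1$ because $\mu_1=0$. Hence the average of $M_t^{\tau_j}(j)$ over $\tau_j$ is
$$1+\sum_{k=1}^w\big(\Lambda^k_t-\Lambda_t^{k-1}\big)=\Lambda^w_t=\prod_{s\in\mathcal C_t}(1+z_s\mu_s).$$
The times are independent, so the probability of the transcript is
$$\prod_{s\le t}\nu(j_s)\,q(A_s)\,\frac{1+2\kappa z_sX_s(h_s)}2,$$
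where $h_s$ is the arm of coin $j_s$.

Thus, given the preceding transcript and $j_t$, the sign $z_t$ has mean exactly $2\kappa X_t(h_t)$. Given the preceding transcript, $H_t$ has distribution
$$\pi_t(h)=q(h)\big(1-\kappa(X_t(h)-\langle q,X_t\rangle)\big).$$
The preceding transcript determines $\ell_t$, so the conditional expected loss is $\langle\pi_t,\ell_t\rangle$.

**Second step: cancelling the variance.** For a block of any length,
$$\sum_t\langle\pi_t,\ell_t\rangle=\langle q,L\rangle-\kappa\sum_t\operatorname{Cov}_q(X_t,\ell_t)
=\langle q,L\rangle-\frac\kappa2\operatorname{Var}_q(L)+\frac\kappa2\sum_t\operatorname{Var}_q(\ell_t).$$
We have $\operatorname{Var}_q(\ell_t)\le1/4$. By (1), $4\eta/\delta=\kappa/2$ and $\eta w/\delta\le1/2$. Adding the inequality of Lemma 5 cancels $\operatorname{Var}_q(L)$ and gives
$$R_T\le\frac{2\ln N}\eta+\frac{\kappa T}8+c\,\mathbb EK.\tag{3}$$

**Third step: counting inspections.** Fix a coin and let $Y_t$ be the sum of its signs. Given the transcript so far, the coin is called with probability at most $1/N$, and its sign then has mean in $[0,2\kappa w]\subseteq[0,1/(8b)]$. We use $e^y\le1+y+y^2$ for $|y|\le1$, together with $b\ge v\ge1$ and $Nv^2=w$. They show that
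$$\exp(\pm Y_t/v-2t/w)\qquad\text{and}\qquad\exp(|\mathcal C_t|/v^2-2t/w)$$
are supermartingales with respect to the transcript.

By the maximal inequality, each of the events that $Y_t$ reaches $b$, that $Y_t$ reaches $-b$, and that $|\mathcal C_t|$ reaches $b^2$ has probability at most $e^{2-b/v}\le e^2/(100N)$. There are at most $6N$ such events. Each block therefore lasts $w$ rounds or reaches the horizon with conditional probability at least $1/2$.

At most $T/w+1\le2T/w$ blocks can do so, and hence the expected number of blocks is at most $4T/w$. Each block makes at most $4N\delta$ inspections in conditional expectation, so $\mathbb EK\le16N\delta T/w$. Substituting this and (1) into (3) proves (2).

**Fourth step: tuning.** For $W\le c^2N$ the second claim follows from Corollary 6. Otherwise put
$$v_*=\left(\frac{cT}{N\ln^2(100N)}\right)^{1/5}.$$
If $v_*<1$, the claimed bound is at least a constant times $T$, and there is nothing to prove. If $v_*\ge1$, take $w=\min\{W,\lfloor Nv_*^2\rfloor\}$ and $\delta=(v/v_*)^{5/3}$. Both terms of (2) are then
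$$O\Big(\big(c^2NT^2\ln^2(100N)/v\big)^{1/3}\Big).$$
Since $v\ge\min\{\sqrt{W/N},v_*/\sqrt2\}$, this is $O((\ln N)^{4/5}\rho)$. $\square$

### 3.2. Proof of Theorem 2

The adversary occasionally gives an arm a persistent advantage, and it penalizes runs of plays in either direction. The penalty limits what the player can earn from discovering the advantage.

**First step: definitions.** Let $\beta=(cT/N)^{1/5}$. Then $\beta\ge c$, and the first term of $\rho$ is $N\beta^3$. Let $b_0\ge256$ be a sufficiently large absolute constant. If $\beta<b_0$, then $\rho=O(N)$, and the lower bound of Theorem 3 suffices. Assume from now on that $\beta\ge b_0$.

Form $n=\lfloor N/2\rfloor$ pairs of arms. The two arms of pair $i$ have losses $(1-x_{t,i})/2$ and $(1+x_{t,i})/2$, where $|x_{t,i}|\le1$. A leftover arm has loss $1/2$. Let $a_{t,i}$ be $1$ or $-1$ if the first or second arm of pair $i$ is played, and $0$ otherwise. With $S_i=\sum_tx_{t,i}$ and $G=\sum_{t,i}a_{t,i}x_{t,i}$,
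$$2R_T=\mathbb E\big[\max_i|S_i|-G+2cK\big].\tag{4}$$

In this proof $b$ denotes a multiple of $8$ with $\max\{b_0,c\}\le b\le2\beta$, chosen below. Put
$$B=nb^2/32,\qquad J=\lfloor T/B\rfloor,\qquad\gamma=c/(4b).$$
Since $B\le N\beta^2\le T$, we have $JB\ge T/2$. We use $J$ blocks of length $B$ and set $x=0$ afterwards.

**Second step: one block.** Condition on the past. A block has parameters $\lambda\in[0,1]$ and $m_i\in[-1/n,1/n]$ determined by the past. The adversary draws independent $\xi_i\in\{-1,0,1\}$ with $\mathbb P(\xi_i\ne0)=\gamma$.

Fix a pair, omit its index, and number the rounds within the block. Let
$$y_t=a_t-m,\qquad Y_t=\sum_{s\le t}y_s,\qquad Q_t=\sum_{s\le t}y_s^2.$$
Let $\tau$ be the first $t$ at which $|Y_t|\ge b$, $Q_t\ge b^2$ or $t=B$. Call the pair *cut* if $\tau<B$. These quantities are functions of the plays, and are defined even when $\xi=0$. The adversary sets
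$$x_t=\frac{2\xi-|\xi|\lambda Y_{t-1}/b}{3}\quad(t\le\tau),\qquad x_t=0\quad(t>\tau).$$
Then $|x_t|\le1$. Moreover, $\xi x_t\ge1/3$ when $\xi\neq0$ and $t\le\tau$. Since $2\sum_{t\le\tau}y_tY_{t-1}=Y_\tau^2-Q_\tau$,
$$-\sum_ty_tx_t=-\tfrac23\xi Y_\tau+|\xi|\lambda D,\qquad D=\frac{Y_\tau^2-Q_\tau}{6b}.\tag{5}$$

From $|y_t|\le2$ we get $|Y_\tau|\le2b$, $Q_\tau\le2b^2$ and $|D|\le2b/3$. A cut pair has $Y_\tau^2+Q_\tau\ge b^2$, so in all cases $D\ge\frac b6\mathbb 1\{\text{cut}\}-Q_\tau/(3b)$. Also $\sum_iy_{t,i}^2\le4$ in every round, so the values $Q_\tau$ sum to at most $4B$ over the pairs. Hence
$$\sum_iD_i\ge\frac b6\Big(\#\{\text{cut pairs}\}-\frac n4\Big).\tag{6}$$

Let $I$ be the event that an arm of the pair is inspected during the block. Fix the player's seed and the variables $\xi$ of the other pairs. The losses of those pairs then depend only on the plays, so the player's behavior does not depend on $\xi$ until it has inspected this pair. Thus neither $I$ nor the plays on the complement of $I$ depend on $\xi$. For every bounded function $F$ of the block's plays and for $\phi\in\{\xi,|\xi|\}$, it follows that
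$$\big|\mathbb E[\phi F]-\mathbb E\phi\,\mathbb EF\big|=\big|\mathbb E[(\phi-\mathbb E\phi)F\mathbb 1_I]\big|\le2\gamma\|F\|_\infty\mathbb P(I).\tag{7}$$
Applying (7) to both terms of (5), and using $4\gamma b=c$, gives
$$\mathbb E\Big[-\sum_ty_tx_t\Big]\ge\gamma\lambda\,\mathbb ED-2b|\mathbb E\xi|-c\,\mathbb P(I).\tag{8}$$
The probabilities $\mathbb P(I)$, summed over pairs, are at most the expected number of inspections in the block.

**Third step: the term $N^{2/5}(cT)^{3/5}$.** Let $b$ be the least multiple of $8$ with $b\ge\beta$. Put
$$\Gamma=\frac{B^2}{3nb}=\frac{nb^3}{3072}\ge2B,\qquad\Phi=\frac1{2n\Gamma}\sum_iS_i^2,$$
where $S_i$ denotes the running sum. Call a block *active* if $\max_i|S_i|<\Gamma$ at its start. In an active block use $\lambda=1$, symmetric $\xi_i$, and $m_i=S_i/(n\Gamma)$ evaluated at the start. In the other blocks use $x=0$.

Writing $\Delta$ for the change over an active block,
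$$\Delta\Phi-\Delta G=\sum_i\Big[-\sum_ty_{t,i}x_{t,i}+\frac{(\Delta S_i)^2}{2n\Gamma}\Big].$$
If $\xi_i\ne0$ and pair $i$ is not cut, then $|\Delta S_i|\ge B/3$, and the last term is at least $b/6$. By (7), its expectation is at least $\frac{\gamma b}6\mathbb P(\text{not cut})-\frac c{12}\mathbb P(I)$. Together with (8) and (6), this gives, conditionally on the past,
$$\mathbb E[\Delta\Phi-\Delta G+2c\,\Delta K]\ge\frac{\gamma b}6\cdot\frac{3n}4=\frac{cn}{32}.$$

Let $S^*=\max_i|S_i|$ at the end of the game. Since $S^*\le\Gamma+B\le3\Gamma/2$, the final potential satisfies $\Phi\le(S^*)^2/(2\Gamma)\le3S^*/4$. By (4),
$$2R_T\ge\mathbb E\Big[\frac{S^*}4+\frac{cn}{32}\,\#\{\text{active blocks}\}\Big].$$
Either $S^*\ge\Gamma$ or all $J$ blocks are active. Therefore $2R_T\ge\min\{\Gamma/4,\,cnJ/32\}=\Omega(N\beta^3)$, whatever the value of $W$.

**Fourth step: adversaries for short records.** If $\sqrt{W/N}>\beta/10$, the second term of $\rho$ is $O(N\beta^3)$ and we are done. Otherwise let $b$ be the least multiple of $8$ with $b\ge\max\{b_0,c,10\sqrt{W/N}\}$. Then $b\le2\beta$ and $W\le B$. Define
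$$\varepsilon=\Big(\frac{c\gamma n}{JB}\Big)^{1/3},\qquad Z=\varepsilon JB=\frac{c\gamma n}{\varepsilon^2}=\frac{nb(cJ)^{2/3}}{16}.$$
We have $Z=\Theta((c^2NT^2/b)^{1/3})$, which is the order of the second term of $\rho$. Moreover $cJ\ge32\beta^5/b^2\ge b^3$. It follows that $Z\le cnJ$ and $\varepsilon\le cn/B\le\gamma/2$.

Use $m_i=0$ in every block. Let $d_j$ be the value of $\sum_iD_i$ in block $j$. It is a function of the plays, and $|d_j|\le nb$. Choose the parameter $\lambda_j$ of block $j$ by projected online gradient ascent on $[0,1]$, with gains $\lambda d_j$ and step size $1/(nb\sqrt J)$. The standard guarantee (Zinkevich, 2003) holds for every sequence and reads
$$\sum_j\lambda_jd_j\ge\Big(\sum_jd_j\Big)_+-nb\sqrt J .$$

Consider $2n+1$ adversaries. Under $\mathbb P_0$ all the variables $\xi$ are symmetric. Under $\mathbb P_{i,\sigma}$, where $\sigma=\pm1$, those of pair $i$ have mean $\sigma\varepsilon$ and the others are symmetric. By (4) and (8), each of these adversaries satisfies
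$$2R_T\ge\mathbb E\max_i|S_i|+c\,\mathbb EK+\gamma\,\mathbb E\Big(\sum_jd_j\Big)_+-\Big(\frac{cn\sqrt J}4+2b\varepsilon J\Big).\tag{9}$$
Since $c\le b$, the subtracted term is at most $(4b^{-2/3}+64/b)Z$. This is at most $Z/2000$ when $b_0$ is large enough.

**Fifth step: the player cannot locate the bias.** Suppose that $R_T\le Z/4000$ against all $2n+1$ adversaries. Then each of the first three terms in (9) is at most $Z/1000$.

A *cell* is one pair during one block. Call it *hidden* if no inspection ever reveals one of its losses. An inspection touches at most two cells, because $W\le B$. We have $\mathbb E_0K\le Z/(1000c)\le nJ/1000$. By (6), the expected number of cut cells under $\mathbb P_0$ is at most $(1/4+24/1000)nJ$. Let $U_i\le JB$ be the sum of $\tau$ over the hidden cells of pair $i$. Every hidden cell that is not cut contributes $B$, so
$$\frac1n\sum_i\mathbb E_0U_i\ge JB/2.\tag{10}$$

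Let $\mathcal V$ consist of the player's seed and the values $\xi$ of the touched cells, in the order in which they are first touched. The losses in a cell are determined by its $\xi$ and the plays. Hence $\mathcal V$ determines all plays and inspections, and it is the outcome of adaptive queries to independent variables. Given $\mathcal V$, the hidden variables keep their original laws. Since $\mathbb E|\xi|=\gamma$ for all the adversaries,
$$\mathbb E_{i,\sigma}[S_i\mid\mathcal V]=f_i(\mathcal V)+\tfrac23\sigma\varepsilon U_i$$
for a function $f_i$ that does not depend on $\sigma$. By Jensen's inequality,
$$\mathbb E_{i,\sigma}|S_i|\ge\tfrac23\varepsilon\,\mathbb E_{i,\sigma}\big[U_i\mathbb 1\{\sigma f_i\ge0\}\big].\tag{11}$$

The KL divergence from a symmetric $\xi$ to a biased one is $-\frac\gamma2\ln(1-\varepsilon^2/\gamma^2)\le\varepsilon^2/\gamma$. Consider the total variation distance between the laws of $\mathcal V$ under $\mathbb P_0$ and $\mathbb P_{i,\sigma}$. By the chain rule, Pinsker's inequality and concavity, its average over $(i,\sigma)$ is at most
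$$\sqrt{\frac{\varepsilon^2\,\mathbb E_0K}{\gamma n}}\le\frac1{\sqrt{1000}}<\frac1{31}.$$
At least one of the two signs satisfies $\sigma f_i\ge0$. Averaging (11), changing measure to $\mathbb P_0$ and using (10), we obtain
$$\frac1{2n}\sum_{i,\sigma}\mathbb E_{i,\sigma}|S_i|\ge\frac23\Big(\frac14-\frac1{31}\Big)\varepsilon JB>\frac Z8 .$$
This contradicts the bound $Z/1000$ on the first term of (9). Hence $R^{\rm ad}_T\ge Z/4000$. $\square$

## 4. Discussion

We determined how the value of an inspection depends on how far back it looks, for three kinds of adversary. For a fixed number of arms all the bounds are tight up to constants. The adaptive case shows a cost of information beyond its price: the player must also use it without revealing when it was acquired.

Several questions remain open. We have not determined the correct powers of $\ln N$, the rates for $T<c^4N$, or the exact dependence on $c$ as $c\to0$. Theorem 2 concerns regret against the best arm in hindsight, and we do not claim it for pseudo-regret, where the minimum is taken outside the expectation. The simulation in Algorithm 2 uses little beyond the slow change of the target probabilities, so it may also apply to other problems with costly access to a history.

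## A. Proofs of Theorems 3 and 4

**Upper bounds.** Corollary 6 gives the upper bound of Theorem 4, and that of Theorem 3 when $W\le c$.

For the remaining case use Algorithm 1 with blocks of length $w$, padding the last block with zero losses. With probability $1-\theta$, play from $q$ throughout the block. With probability $\theta$, draw $A,A'\sim q$ and a uniform $\tau\in\{1,\dots,w\}$ independently, and write $x_t=\ell_t^{A'}-\ell_t^A$. Play $A$ up to round $\tau$ and inspect both arms in that round. Afterwards play $A$ with probability $(1+x_\tau)/2$ and $A'$ otherwise.

The losses are fixed in advance, so the expected loss of a block of the second kind is
$$\langle q,L\rangle-\frac1{2w}\mathbb E\sum_{s<t}x_sx_t
=\langle q,L\rangle-\frac{\mathbb E\big[(\sum_tx_t)^2-\sum_tx_t^2\big]}{4w}
\le\langle q,L\rangle-\frac{\operatorname{Var}_q(L)}{2w}+\frac14 .$$
Take $\delta=\theta/N$ and $\eta=\theta\delta/(8w)$. The variance cancels against that in Lemma 5. There are at most $2T/w$ blocks, each with at most $4\theta$ expected inspections, so
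$$R_T\le\frac{16Nw\ln N}{\theta^2}+\frac{9cT\theta}w .$$
If $cT<N\ln N$, the claimed bound is trivial. Otherwise choose
$$w=\min\Big\{W,\big\lfloor\sqrt{cT/(N\ln N)}\big\rfloor\Big\},\qquad\theta=\Big(\frac{Nw^2\ln N}{cT}\Big)^{1/3}\le1.$$
This gives $R_T=O((c^2NT^2\ln N/w)^{1/3})=O(\rho'\sqrt{\ln N})$.

**The lower bound $\sqrt{cNT}$.** Let $m=\lfloor\sqrt{cNT}\rfloor\le T$, and take $J=\lfloor T/m\rfloor$ disjoint intervals of length $m$. Run the player with all losses equal to $1$. If $\mathbb EK>NJ/4$, its regret is at least $cNJ/4\ge m/8$.

Otherwise choose an arm and an interval uniformly, and set that arm's losses in that interval to $0$. The original run inspects this arm during this interval with probability at most $1/4$. If it does not, the two runs agree throughout the interval. The arm is therefore played there at most $m/N+m/4\le3m/4$ times in expectation, and the regret is at least $m/4$.

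**The lower bounds of order $T^{2/3}$.** We adapt the argument of Auer et al. (2002) and Seldin et al. (2014). Divide the rounds of each arm into segments. On each segment the arm's loss is constant, with an independent Bernoulli value. Under $\mathbb P_0$ all means are $1/2$. Under $\mathbb P_h$ arm $h$ has mean $1/2-\varepsilon$.

- The oblivious adversary uses segments of length $B=\min\{W,\lfloor c\rfloor\}$. An inspection reveals at most $k=3W/B$ new values.
- The alert adversary starts a new segment of an arm after each inspection of it. An inspection reveals $k=1$ new value.

In both cases an inspection gives advance knowledge of at most $c$ losses, and each saves the player at most $1/2$ relative to its mean. Unrevealed values keep their original laws given the observations. Thus the regret is at least $\frac c2\mathbb E_0K$ under $\mathbb P_0$, and at least $\varepsilon\sum_t\mathbb P_h(H_t\ne h)$ under $\mathbb P_h$.

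Take $\varepsilon=\frac14(cN/(kT))^{1/3}\le\frac14$. The KL divergence per revealed value of arm $h$ is at most $3\varepsilon^2$. By the chain rule and Pinsker's inequality,
$$\frac1N\sum_h\mathbb P_h(H_t=h)\le\frac1N+\sqrt{\frac{3\varepsilon^2k\,\mathbb E_0K}{2N}} .$$
The right side is at most $3/4$ unless $\mathbb E_0K>N/(24k\varepsilon^2)$. Hence the minimax regret is at least
$$\min\Big\{\frac{\varepsilon T}4,\frac{cN}{48k\varepsilon^2}\Big\}=\Omega\big((cN/k)^{1/3}T^{2/3}\big).$$
Substituting the two values of $k$ completes both proofs. $\square$

## B. Proofs of Lemma 5 and Corollary 6

Condition on the past and on the losses of a block. The reference arm and the selections are still fresh, so
$$\mathbb Eg(h)=\bar g(h):=L(h)-\langle q,L\rangle,\qquad\mathbb E\langle q,g\rangle=0,\qquad\mathbb E\langle q,g^2\rangle=\frac2\delta\operatorname{Var}_q(L).$$
Also $|\eta g(h)|\le1/2$. Since $(1+y)e^{-y}\le1$, the product
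$$P(h)=\prod_{\rm blocks}(1+\eta g(h))\,e^{-\eta\bar g(h)}$$
is the final value of a positive supermartingale started at $1$. Hence $\mathbb E\ln\sum_hP(h)\le\ln N$.

Next we use $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, and $\ln x\le x-1$. They show that the final weights satisfy
$$\mathbb E\ln\sum_hu(h)\le\ln N+\frac{4\eta^2}\delta\,\mathbb E\sum_{\rm blocks}\operatorname{Var}_q(L).$$
For every $h$,
$$-\eta\sum_{\rm blocks}\bar g(h)=\ln P(h)+\ln u(h)\le\ln\sum_{h'}P(h')+\ln\sum_{h'}u(h').$$
Taking the maximum over $h$ and then expectations proves the inequality of Lemma 5. The second step of the algorithm makes at most twice as many inspections as there are selected arms, which proves the remaining claim.

For the corollary, let $R_0=(cN\ln N)^{1/3}T^{2/3}$. We may assume $R_0\le T/2$. Take $w=1$, play from $q$, and set $\eta=\ln N/R_0$ and $\delta=R_0/(cNT)\le1$. Then $\eta/\delta=R_0/T\le1/2$. Lemma 5 gives
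$$R_T\le\frac{2\ln N}\eta+\frac{\eta T}\delta+2cN\delta T=5R_0.\qquad\square$$

## C. Proof of Lemma 7

For $t\le k$ we have $M^k_t=1$, so no information is needed. For $t>k$, the values $M_t^k$ and $M^k_{t-1}$ depend only on the calls, the signs and $\mu_1,\dots,\mu_{k+1}$. These means are revealed by the inspection in round $k$, because $k\le w\le W$.

The average of $\Lambda^k_t$ over the two values of $z_t$ is $\Lambda_{t-1}^k$. The same therefore holds for $M_t^k$, and the two probabilities sum to one.

It remains to prove positivity. Consider any round $t$ reached by the block, and either value of $z_t$. For $k\ge t$ we have $\Lambda_t^k=\Lambda_t^{k-1}$. For $1\le k<t$, the identity $z/(1+zx)=(z-x)/(1-x^2)$ for $z=\pm1$ gives
$$\ln\frac{\Lambda^k_t}{\Lambda_t^{k-1}}=\int_{\mu_k}^{\mu_{k+1}}\sum_{s\in\mathcal C_t,\ s>k}\frac{z_s-x}{1-x^2}\,dx .$$
By the stopping rule, the sum has at most $b^2$ terms, and their signs add up to at most $2b$ in absolute value. On the interval of integration $0\le x\le2\kappa w\le1/(8b)$. The integrand is thus at most $\frac{64}{63}(2b+b/8)\le3b$ in absolute value. The interval has length at most $2\kappa$, so
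$$\Big|\ln\frac{\Lambda_t^k}{\Lambda_t^{k-1}}\Big|\le6\kappa b=\frac{3\delta}{8w}.$$
Since $\Lambda^0_t=1$, every $\Lambda_t^k$ is at most $e^{3/8}<2$. Consequently $|\Lambda_t^k-\Lambda_t^{k-1}|\le3\delta/(4w)$, and $M_t^k\ge1/4$. $\square$
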